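# Sharp Limits of Uncertainty Estimation in Spline-Based Functional Mixed Models

Claude

*Autonomous unpublished manuscript*

**Abstract** Functional mixed models are widely used to predict individual curves. For a linear feature of a curve, Maiti, Safikhani and Zhong (2018) gave a predictor with bias $O(n^{-2})$ and an expansion of its mean square error (MSE) up to $o(n^{-1})$. We determine how far such accuracy extends to nonlinear features. We use their Gaussian model, with a fixed spline space and a bounded random design. Accuracy is required uniformly over a compact parameter set on which the pointwise variances are bounded below, while the covariance of the spline coefficients may be singular. Let $\delta_n=n^{-1/4}(\log n)^{-3/4}$. For a feature of Hölder smoothness $s$, we construct a predictor with bias $O(\delta_n^s)$, and an estimator of the MSE of an empirical best predictor with bias $O(\delta_n^s)$. When $s$ is not an even integer, explicit features show that neither order can be improved under moment conditions. Hence second order unbiased MSE estimation is possible for all features of smoothness $s$ exactly when $s\ge4$, and prediction bias $O(n^{-2})$ exactly when $s\ge 8$. Valid simultaneous prediction bands have minimax excess width of order $\delta_n$ in maximal standardized width, and $n^{-1/4}$ in average width.

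**keywords** B-splines; Bias correction; Functional mixed models; Minimax lower bound; Prediction band; Singular covariance.

## 1 Introduction

Functional mixed models combine the curves of many subjects to predict each individual curve (Guo, 2002, Chen and Wang, 2011). Such a prediction needs a measure of its uncertainty. Maiti, Safikhani and Zhong (2018), henceforth MSZ, supplied one for linear combinations of the fixed and random curves in a B-spline model. They gave a predictor with bias $O(n^{-2})$, expanded its MSE up to $o(n^{-1})$, and estimated the expansion by plug-in. They remarked that further bias correction might make the estimated uncertainty more variable, and they left the theory of prediction intervals open.

Many features of a curve are not linear. Examples are a patient's peak cortisol level and the size of the change between two times. Second order MSE estimation goes back to Prasad and Rao (1990) and Das, Jiang and Rao (2004). For nonlinear predictors and targets, see Jiang, Lahiri and Wan (2002), Hall and Maiti (2006) and Molina and Rao (2010). Chatterjee, Lahiri and Li (2008) gave highly accurate intervals. Bands and predictive distributions for curves were studied by Yao, Müller and Wang (2005), Goldsmith, Greven and Crainiceanu (2013) and Gajardo, Dai and Müller (2021). The higher order results in this literature rely on smooth dependence on the variance components. For curves, the covariance of the spline coefficients is often nearly singular, and there this smoothness can fail.

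The rate $n^{-1/4}$ is familiar at singular parameter values (Rotnitzky, Cox, Bottai and Robins, 2000). It is also known that removing bias can make the variance explode (Doss and Sethuraman, 1989, Hirano and Porter, 2012). Low (1995) and Derumigny and Schmidt-Hieber (2023) quantified this in other models. Fixed order bias correction for Hölder functions of a covariance matrix (Koltchinskii, 2017, Koltchinskii and Li, 2023) corresponds to the order $n^{-s/4}$ in our notation. To our knowledge, the smallest attainable bias near a singular covariance has not been determined.

In this paper we find its order in the model of MSZ, with the spline space fixed and accuracy required uniformly up to singular covariances. For targets of smoothness $s$, not an even integer, the worst case order is $\delta_n^s$, where
$$\delta_n=n^{-1/4}(\log n)^{-3/4}.$$
The upper bound holds for every $s>0$, and its logarithm settles the boundary case $s=4$ of second order unbiasedness.

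Our estimator has the split-sample Taylor form of Koltchinskii and Li (2023), with growing order. Estimating an approximation to a nonsmooth function without bias is an idea of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Wu and Yang (2016), among others, used the better approximation available at an endpoint. Our main tool is an approximation that has this gain along the whole boundary of the positive semidefinite cone.

Section 2 gives the model and the results, and Section 3 the examples that attain the limits. Section 4 is a discussion. Proofs are in the Appendix.

## 2 Models and Estimation

For subjects $i=0,1,\dots,n$ and visits $j=1,\dots,m_i$, let
$$Y(t_{ij})=X(t_{ij})^\top\beta(t_{ij})+Z(t_{ij})^\top\nu_i(t_{ij})+e_{ij}.$$
The $p$ components of $\beta$ and the $q$ independent components of $\nu_i$ lie in a fixed spline space on $[0,1]$. This space has order at least two and at least one interior knot. The interior knots are simple, and the normalized B-splines are $B_1,\dots,B_L$. As in MSZ,
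$$Y_i=W_i\theta+U_i\alpha_i+e_i,\qquad \alpha_i\sim N(0,\Omega),\quad e_i\sim N(0,\sigma^2I),\tag{1}$$
where $\Omega=\mathrm{Diag}(\Omega_1,\dots,\Omega_q)$. The designs, random effects and errors are independent. Put $\Sigma_i=U_i\Omega U_i^\top+\sigma^2I$.

We predict for subject $0$, whose design is fixed and arbitrary. The other designs are observed and i.i.d., with bounded $m_i$ and bounded entries, and their law does not involve the parameters. We assume that they identify the parameters. That is, the linear maps $\theta\mapsto W_1\theta$ and $(\Omega,\sigma^2)\mapsto\Sigma_1$ are injective as maps into random arrays. It suffices to have two independent visits whose times have positive densities and whose covariates have nonsingular conditional second moments.

The curve of interest is
$$A(t)=l_0^\top\beta(t)+d_0^\top\nu_0(t)=l(t)^\top\theta+d(t)^\top\alpha_0,$$
where $l_0$ and $d_0$ are known and the first entry of $d_0$ is normalized to one.

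Fix $K\ge3$. We assume that:

- the entries of $\theta$ and $\Omega$ are at most $K$ in absolute value;
- $K^{-1}\le\sigma^2\le K$;
- each component of $\nu_i(t)$ has variance at least $K^{-1}$ at every $t$.

It is convenient to collect the parameters in one positive semidefinite matrix of order $N=qL+1+pL$,
$$\Gamma=\mathrm{Diag}(\Omega,\ \sigma^2,\ \theta_1+K,\dots,\theta_{pL}+K).$$
These matrices form a compact convex set $\Theta$.

All statements are for large $n$, and all bounds and order symbols are uniform over $\Theta$. The constants $c,C>0$ may change from line to line. They may depend on the fixed ingredients of the problem, but not on $n$, $\Gamma$ or the tuning parameter $k$ below.

### 2.1 Estimation of a function of the parameters

For $s>0$, let $C^s$ be the space of functions with bounded derivatives up to order $\lceil s\rceil-1$, the last of which are Hölder with exponent $s-\lceil s\rceil+1$. Thus $s=1$ means Lipschitz.

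Call $F:\Theta\to\mathbb R$ *$s$-regular* if there is $f\in C^s(\mathbb R^{N\times 2N})$ with $f(S)=F(SS^\top)$ whenever $SS^\top\in\Theta$. This asks for smoothness in a factor of $\Gamma$. For example, a standard deviation is 1-regular although it is not Lipschitz in the variance.

Let $1\le k\le\log n$ and
$$\eta=n^{-1/4}k^{-3/4}.$$
Lemma 2 of the Appendix constructs an entire function $G$ within $C\eta^s$ of $F$. From half of the subjects $1,\dots,n$, compute the estimator $\hat\Gamma\in\Theta$ of Lemma 1. Divide the other half into $J\asymp k$ equal blocks. On these blocks compute the nearly unbiased estimators $\tilde\Gamma_1,\dots,\tilde\Gamma_J$ of Lemma 1, with average $\bar\Gamma$. Define
$$\hat F=G(\hat\Gamma)+G^{(1)}(\hat\Gamma)[\bar\Gamma-\hat\Gamma]+\sum_{j=2}^J\frac{1}{j!}G^{(j)}(\hat\Gamma)[\tilde\Gamma_1-\hat\Gamma,\dots,\tilde\Gamma_j-\hat\Gamma].\tag{2}$$

The lower bounds use a *line* $\Gamma_u\in\Theta$, $0\le u\le1$, along which $\theta$ and $\sigma^2$ are fixed and $\Omega=\Omega^\circ+uhh^\top$. On a line we write
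$$\alpha_i=\alpha_i^\circ+\sqrt u\,\zeta_ih,$$
with independent $\alpha_i^\circ\sim N(0,\Omega^\circ)$ and $\zeta_i\sim N(0,1)$. Expectation under $\Gamma_u$ is $E_u$, and $\zeta=\zeta_0$.

**Theorem 1.** *Let $1\le k\le \log n$.*

*(a) If $F$ is $s$-regular, then*
$$|E\hat F-F|\le C\|f\|_{C^s}\,\eta^s,\qquad \{E(\hat F-F)^2\}^{1/2}\le \|f\|_{C^s}\{Cn^{-1/2}+e^{Ck}n^{-\min(s,4)/4}\}.$$

*(b) Suppose that $s$ is not an even integer and that, on some line, $\{F(\Gamma_u)-F(\Gamma_0)\}/u^{s/2}$ has a finite nonzero limit as $u\downarrow0$. Fix $C_0$. Every estimator of $F$ whose standard deviation at $\Gamma_0$ is at most $e^{C_0k}n^{-s/4}$ has maximal absolute bias at least $c\eta^s$.*

For $s<2$ the two parts match for every $k$, up to the constants. Dividing the bias $n^{-s/4}$ by $k^{3s/4}$ multiplies the standard deviation by a factor exponential in $k$.

### 2.2 Prediction and estimation of its mean square error

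A *target of smoothness $s$* is a variable $T=\phi(\theta,\alpha_0)$, where the $C^s$ norm of $\phi$ on a ball grows at most polynomially in the radius. Its best predictor is $\mu_\Gamma(Y_0)=E_\Gamma(T\mid Y_0)$, with MSE $M^*(\Gamma)$.

A predictor $\hat T$ has bias $E(\hat T-T)$ and MSE
$$M(\hat T,\Gamma)=M^*(\Gamma)+E\{\hat T-\mu_\Gamma(Y_0)\}^2 .$$
The last term is the *excess MSE*. Call $\hat T$ *well behaved* if its excess MSE is $o(1)$ and $E\hat T^4=O(1)$.

On a line, let $T^\circ$ and $Y_0^\circ$ be the values of $T$ and $Y_0$ at $u=0$. A target of smoothness $s$ *has a cusp* if $s$ is not an even integer and, on some line,
$$T=T^\circ+u^{s/2}D_u,\qquad D_u\to D\ \text{ in }L^2\text{ as }u\downarrow0,\tag{3}$$
where
$$c_1:=ED\ne0,\qquad c_2:=E[\{T^\circ-E(T^\circ\mid Y_0^\circ)\}D]\neq0 .$$
Section 3 gives such a target for every $s$ that is not an even integer. It also shows that the peak $\max_tA(t)$ is one, with $s=1$.

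**Theorem 2.** *Let $T$ have smoothness $s$, and let $\epsilon>0$.*

*(a) The empirical best predictor $\mu_{\hat\Gamma}(Y_0)$ is well behaved and has excess MSE $O(n^{-\min(s,2)/2})$. There is also a predictor with bias $O(\delta_n^s)$ and excess MSE $O(n^{-1}+n^{\epsilon-s/2})$.*

*(b) If $T$ has a cusp, every predictor with bounded MSE has maximal absolute bias at least $c\delta_n^s$. If in addition $s<2$, every predictor has maximal excess MSE at least $cn^{-s/2}$.*

**Theorem 3.** *Let $T$ have smoothness $s$, and let $\epsilon>0$.*

*(a) The MSE of $\mu_{\hat\Gamma}(Y_0)$ has an estimator with bias $O(\delta_n^s)$ and variance $O(n^{-1}+n^{\epsilon-s/2})$.*

*(b) Suppose that $T$ has a cusp and $\hat T$ is any well behaved predictor. Every estimator of $M(\hat T,\Gamma)$ with bounded second moment has maximal absolute bias at least $c\delta_n^s$.*

Part (b) covers analytic corrections, the jackknife and any number of bootstrap iterations, as long as the moment conditions hold.

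Note that $\delta_n^4=n^{-1}(\log n)^{-3}$, and that a target of smoothness $s$ also has every lower smoothness. The two theorems and Example 2 below therefore give three thresholds.

**Corollary 1.** *Each property below holds, uniformly over $\Theta$, for every target of smoothness $s$ if and only if $s$ is in the stated range.*

| Property | Range |
|---|---|
| Some predictor has excess MSE $O(n^{-1})$ | $s\ge2$ |
| Some well behaved predictor has an MSE estimator with bounded second moment and bias $o(n^{-1})$ | $s\ge4$ |
| Some predictor with bounded MSE has bias $O(n^{-2})$ | $s\ge8$ |

The predictor in Theorem 3(a) fits $\Gamma$ on half of the subjects. The remark after its proof extends second order unbiasedness to stable full-sample fits.

For the peak, we can quantify the variability that MSZ anticipated.

**Corollary 2.** *Let $T=\max_tA(t)$, let $\hat T$ have excess MSE $O(n^{-1/2})$, and let $1\le k\le\log n$. Some estimator of $M(\hat T,\Gamma)$ has standard deviation at most $e^{Ck}n^{-1/4}$ and absolute bias at most $Cn^{-1/4}k^{-3/4}$. For each fixed $C_0$, every estimator with standard deviation at most $e^{C_0k}n^{-1/4}$ has maximal absolute bias at least $cn^{-1/4}k^{-3/4}$.*

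### 2.3 Simultaneous prediction bands

A band is $\hat A(t)\pm b(t)$, where $\hat A$ and $b\ge0$ are continuous functions computed from the data. Its coverage is $P\{|A(t)-\hat A(t)|\le b(t)\text{ for all }t\}$.

Let $R(t)=A(t)-E_\Gamma\{A(t)\mid Y_0\}$ and $g_\Gamma(t)=\mathrm{Var}\,R(t)$. We measure width by
$$w_\infty=\max_t\frac{b(t)}{\sqrt{g_\Gamma(t)}}\qquad\text{or}\qquad w_1=\int_0^1b(t)\,dt .$$
The first is the multiplier that replaces 2 in the interval $\hat A\pm2\sqrt{\mathrm{MSE}}$ of MSZ.

Fix $a\in(0,1)$. The oracle width $w_j^*(\Gamma)$ is the infimum of $w_j$ over nonrandom $b$ with $P_\Gamma(|R|\le b\text{ on }[0,1])\ge1-a$.

**Theorem 4.** *Let $r_\infty=\delta_n$ and $r_1=n^{-1/4}$, and let $j\in\{\infty,1\}$.*

*(a) There is a band with coverage at least $1-a$ and $Ew_j\le w_j^*+Cr_j$ for all $\Gamma\in\Theta$.*

*(b) For every band there is $\Gamma\in\Theta$ at which the coverage is at most $1-a-cr_j$ or $Ew_j\ge w_j^*+cr_j$.*

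## 3 Examples

Let $SS^\top=\Gamma$ and let $S_1$ consist of the first $qL$ rows of $S$. Given $Y_0=y$, the vector $\alpha_0$ has the law of
$$\Omega U_0^\top\Sigma_0^{-1}(y-W_0\theta)+V\mathbf z,\qquad V=S_1(I+S_1^\top U_0^\top U_0S_1/\sigma^2)^{-1/2},\tag{4}$$
where $\mathbf z\sim N(0,I_{2N})$. Since $VV^\top\succeq c\,\Omega$, we have $c\le g_\Gamma(t)\le C$.

*Example 1.* Let $T$ be any measurable function of one value $A(t_0)$ with polynomial growth, such as an exceedance indicator. Given $Y_0$, the variable $A(t_0)$ is normal with variance bounded below. Hence the first two conditional moments of $T$ are $s$-regular for every $s$, with norms polynomially bounded in $y$. The proofs of Theorems 2(a) and 3(a) use nothing more, so both biases can be reduced to any given power of $n^{-1}$. Targets that depend on a single time therefore show none of the limits above.

In the next two examples $\theta=0$ and $\sigma^2=1$. Each component of $\nu_i$ has an independent $N(0,\lambda)$ random intercept, with $\lambda\in[1,2]$. The first component carries the other terms. Let $\xi$ be the contribution of the intercepts to $A$.

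*Example 2.* For $s$ not an even integer, let
$$T=\{1+A(0)\}\{1+|A(1)-A(0)|^s\}.$$
This target has smoothness $s$. On the line $A(t)=\xi+\sqrt u\,\zeta t$, equation (3) holds with $T^\circ=1+\xi$ and $D_u=(1+\xi)|\zeta|^s$. Then $c_1=E|\zeta|^s>0$ and $c_2=c_1\mathrm{Var}(\xi\mid Y_0^\circ)>0$. So $T$ has a cusp.

*Example 3.* The peak $T=\max_tA(t)$ is Lipschitz in $(\theta,\alpha_0)$. Take the line
$$A(t)=\xi+\xi_1B_L(t)+\sqrt u\,\zeta B_1(t),$$
with an independent $\xi_1\sim N(0,1)$. Both $B_1$ and $B_L$ have range $[0,1]$. They are never positive together, and they vanish together at a knot. Therefore $T=\xi+\max(0,\xi_1,\sqrt u\zeta)$. By dominated convergence, (3) holds with
$$T^\circ=\xi+(\xi_1)_+,\qquad D=\zeta_+1\{\xi_1\le0\}.$$
Clearly $c_1>0$.

To compute $c_2$, write $E(\xi\mid\xi_1,Y_0^\circ)=\omega^\top Y_0^\circ-\rho\,\xi_1$. The coefficient $\rho$ is a rational function of $\lambda$ that vanishes at $\lambda=0$. We can therefore choose $\lambda\in[1,2]$ with $\rho\ne1/2$. Now use $(\xi_1)_+=(\xi_1+|\xi_1|)/2$. The conditional covariance of $|\xi_1|$ and $1\{\xi_1\le0\}$ is odd in $Y_0^\circ$, so it has mean zero. Hence
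$$c_2=(\tfrac12-\rho)\,E\zeta_+\cdot E\,\mathrm{Cov}(\xi_1,1\{\xi_1\le0\}\mid Y_0^\circ).$$
The last covariance is strictly negative, so the peak has a cusp.

## 4 Discussion

Accuracy of the orders considered by MSZ extends uniformly to smooth nonlinear targets, and Corollary 1 gives the smoothness needed. It does not extend to the peak or to simultaneous bands. The obstruction already occurs near very simple models. For bands it is a random intercept with a small random slope.

The lower bounds concern uniform accuracy, and do not contradict expansions at a fixed nonsingular $\Omega$. However, merely requiring $\Omega$ to be invertible does not avoid Theorems 2(b) and 3(b). For fixed $n$ the density of the data is continuous in $\Gamma$. So the bounds on moments and excess MSE pass to singular $\Omega$ by Fatou's lemma, and the biases are continuous by uniform integrability.

The estimator (2) is designed to establish rates. We have not studied it numerically, and as an MSE estimator it may be negative. Sharp constants and spline spaces that grow with $n$ are not treated here.

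## Appendix

### A.1 Proofs

For a symmetric matrix, $|\cdot|$ is the trace norm. For vectors and for the factors $S$, it is the Euclidean norm. The standard normal distribution function and density are $\Phi$ and $\varphi$.

**Lemma 1.** *From $n'$ subjects one can compute a symmetric $\tilde\Gamma$ with*
$$|E\tilde\Gamma-\Gamma|\le Ce^{-cn'},\qquad E|\tilde\Gamma-\Gamma|^2\le C/n'.$$
*Its Euclidean projection $\hat\Gamma$ on $\Theta$ satisfies $E\exp(cn'|\hat\Gamma-\Gamma|^2)\le C$.*

**Proof:** Divide the subjects into three parts. Let $\tilde\theta_1$ and $\tilde\theta_2$ be the least squares estimators of $\theta$ on the first two parts. On the third, estimate $(\Omega,\sigma^2)$ by an unconstrained least squares fit of $\Sigma_i$ to $(Y_i-W_i\tilde\theta_1)(Y_i-W_i\tilde\theta_2)^\top$. Form $\tilde\Gamma$ from this fit and $\tilde\theta_1$.

By identifiability and Hoeffding's inequality, the three normalized Gram matrices exceed $cI$ except with probability $Ce^{-cn'}$. On the exceptional event, let $\tilde\Gamma$ be a fixed point of $\Theta$.

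Otherwise, condition on the designs. The errors $\tilde\theta_j-\theta$ are independent, centered and normal, with covariance $O(1/n')$. The cross products therefore have mean $\Sigma_i$, and $\tilde\Gamma$ is conditionally unbiased.

Given also $\tilde\theta_1$ and $\tilde\theta_2$, the error of the third fit is $O(|\tilde\theta_1-\theta||\tilde\theta_2-\theta|)$ plus an average of independent centered variables. Their subexponential norms are $O(1+|\tilde\theta_1-\theta|+|\tilde\theta_2-\theta|)$. This gives the second moment bound. Bernstein's inequality gives $P(|\tilde\Gamma-\Gamma|>x)\le Ce^{-cn'x^2}$ for $x\le1$. Since $\Theta$ is bounded, the last claim follows. ∎

**Lemma 2.** *Let $F$ be $s$-regular with $\|f\|_{C^s}\le1$, and let $0<\eta\le1$. There is an entire function $G$ of a symmetric matrix with $|G-F|\le C\eta^s$ on $\Theta$. For all $\Gamma\succeq0$, $j\ge1$ and symmetric $H_1,\dots,H_j$, it satisfies*
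$$\frac1{j!}\big|G^{(j)}(\Gamma)[H_1,\dots,H_j]\big|\le\frac{C\eta^{\min(s,2j)}}{(2j)!}\prod_{i=1}^j\frac{2e|H_i|}{\eta^2},\tag{5}$$
*where $C$ does not depend on $j$ or $\eta$. Moreover, on $\Theta$,*
$$|F(\Gamma)-F(\Gamma')|\le C|\Gamma-\Gamma'|^{\min(s,2)/2}.\tag{6}$$

**Proof:** The argument is a quantitative matrix version of the fact that a smooth even function is a smooth function of the square (Whitney, 1943).

After averaging over the orthogonal group, we may assume that $f(SO)=f(S)$ for all orthogonal $O$ of order $2N$. Let $\kappa$ be a radial Schwartz function on $\mathbb R^{N\times2N}$ whose Fourier transform equals one near zero and vanishes outside the unit ball. Put
$$f_\eta(S)=\int f(S-\eta x)\kappa(x)\,dx .$$
This function is invariant, and entire of exponential type $1/\eta$. The moments of $\kappa$ of positive order vanish, so $|f_\eta-f|\le C\eta^s$. In every unit direction,
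$$\|\partial^mf_\eta\|_\infty\le C\eta^{-(m-s)_+},\qquad m\ge0.\tag{7}$$
For $m<s$, this follows by differentiating $f$. For $m=\lceil s\rceil$, put the last derivative on $\kappa$ and use $\int\partial\kappa=0$. Each further derivative costs at most a factor $1/\eta$, by Bernstein's inequality for functions of exponential type.

We next record a polarization bound. Let $P$ be a homogeneous polynomial of degree $j$ with $|P(H)|\le|H|^j$ for $H\succeq0$. Its symmetric multilinear form is
$$P[H_1,\dots,H_j]=\frac1{j!}\sum_{I\subset\{1,\dots,j\}}(-1)^{j-|I|}P\Big(\sum_{i\in I}H_i\Big).$$
For positive semidefinite $H_i$ of trace one, its absolute value is at most $2^jj^j/j!\le(2e)^j$. Splitting general $H_i$ into positive and negative parts gives
$$|P[H_1,\dots,H_j]|\le\prod_{i=1}^j 2e|H_i|.\tag{8}$$

The homogeneous terms of the Taylor series of $f_\eta$ at zero are invariant. By the first fundamental theorem for the orthogonal group (Weyl, 1939), an invariant polynomial in $S$ is a polynomial in $SS^\top$. So $f_\eta(S)=\sum_jP_j(SS^\top)$, with $P_j$ homogeneous of degree $j$. By (7), $|P_j(H)|\le C\eta^{-2j}|H|^j/(2j)!$ for $H\succeq0$. By (8), the series $G=\sum_j P_j$ is entire, and $G(SS^\top)=f_\eta(S)$.

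For $\Gamma,H\succeq0$ and real $x$,
$$G(\Gamma+x^2H)=f_\eta\big([\,\Gamma^{1/2},\ xH^{1/2}\,]\big).$$
Compare the coefficients of $x^{2j}$ and apply (7). This gives
$$\frac1{j!}|G^{(j)}(\Gamma)[H,\dots,H]|\le C\eta^{-(2j-s)_+}\frac{|H|^j}{(2j)!},$$
and (8) yields (5).

Finally, (5) with $j=1$ gives $|F(\Gamma)-F(\Gamma')|\le C\eta^s+C\eta^{\min(s,2)-2}|\Gamma-\Gamma'|$. Taking $\eta=\min(1,|\Gamma-\Gamma'|^{1/2})$ proves (6). ∎

**Lemma 3.** *Fix a line, a constant $C_0$, and $s>0$ that is not an even integer. There is $\varepsilon>0$ with the following property. Let $1\le k\le\log n$ and $\eta=n^{-1/4}k^{-3/4}$. Let $H$ be a function of the data and the $\alpha_i^\circ$ whose standard deviation at $u=0$ is at most $e^{C_0k}n^{-s/4}$. Then it is impossible that*
$$|E_uH-E_0H-u^{s/2}|\le\varepsilon(\eta^s+u^{s/2})\quad\text{for all }0\le u\le\sqrt{k/n}.\tag{9}$$

**Proof:** Given the designs and the $\alpha^\circ_i$, the likelihood ratio of $u$ to $0$ is
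$$\mathcal L_u=\prod_{i=0}^n(1+u\lambda_i)^{-1/2}\exp\Big\{\frac{u\lambda_ix_i^2}{2(1+u\lambda_i)}\Big\},\qquad\lambda_i=|U_ih|^2/\sigma^2\le C,$$
where the $x_i$ are independent standard normal at $u=0$. For small complex $u$, the squared modulus of the $i$th factor has conditional mean $(1-|u|^2\lambda_i^2)^{-1/2}$. Hence
$$E_0|\mathcal L_u|^2\le e^{Cn|u|^2},\qquad |u|\le c.\tag{10}$$

Note that $\sqrt{k/n}=k^2\eta^2$. By (10), Morera's theorem and the Cauchy–Schwarz inequality,
$$\psi(x)=\eta^{-s}E_0\{(H-E_0H)\mathcal L_{\eta^2x^2}\}$$
is even and holomorphic near the disc $|x|\le k$, with $|\psi|\le e^{C_1k}$ on the disc.

Suppose that (9) holds with $\varepsilon\le1$. Then $|\psi(x)-|x|^s|\le\varepsilon(1+|x|^s)$ on $[-k,k]$. On the upper half disc, the function
$$\log|\psi(x)|-s\log|x+\mathrm i|-\log3$$
is subharmonic. It is at most $0$ on the diameter and at most $C_1k$ on the arc. The harmonic measure of the arc is $\frac2\pi\arg\frac{k+x}{k-x}$, which is at most $1/k$ for $|x|\le1/2$. Since $\psi$ is even, it follows that $|\psi|\le3\cdot2^se^{C_1}$ on $|x|\le1/2$, whatever $n$ and $k$ are.

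If (9) could hold with arbitrarily small $\varepsilon$, Montel's theorem would give a holomorphic function equal to $|x|^s$ on $(-1/2,1/2)$. There is no such function. ∎

**Proof of Theorem 1:** (a) We may assume that $\|f\|_{C^s}=1$. Let $\Gamma'=E\tilde\Gamma_1$. By Lemma 1, $|\Gamma'-\Gamma|\le Ce^{-cn/J}$. Lemma 2 then gives $|G(\Gamma')-F(\Gamma)|\le C\eta^s$.

For each fixed $C_2$, Young's inequality gives
$$C_2|\hat\Gamma-\Gamma|^{1/2}/\eta=C_2k^{3/4}(n|\hat\Gamma-\Gamma|^2)^{1/4}\le Ck+cn|\hat\Gamma-\Gamma|^2,$$
with $c$ as small as we wish. So, by Lemma 1,
$$E\exp(C_2|\hat\Gamma-\Gamma|^{1/2}/\eta)\le e^{Ck}.\tag{11}$$

The blocks are independent. Hence $E(\hat F\mid\hat\Gamma)$ is the Taylor polynomial of $G$ of degree $J$ about $\hat\Gamma$, evaluated at $\Gamma'$. Put $y=(2e|\Gamma'-\hat\Gamma|)^{1/2}/\eta$. If $J\ge s$, then (5) gives
$$|E(\hat F\mid\hat\Gamma)-G(\Gamma')|\le C\eta^s\sum_{j>J}\frac{y^{2j}}{(2j)!}\le C\eta^s4^{-J}e^{2y}.$$
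For large $n$ we have $|\Gamma'-\Gamma|\le\eta^2$. So (11) gives $Ee^{2y}\le e^{C_3k}$, with $C_3$ free of $J$. The choice $J=\lceil C_3k+s\rceil$ proves the bias bound.

By (5), both $G(\hat\Gamma)-G(\Gamma)$ and the linear term in (2) have $L^2$ norm at most $C\eta^{\min(s,2)-2}n^{-1/2}$. This equals $Cn^{-1/2}$ if $s\ge2$, and $C\eta^sk^{3/2}$ otherwise.

Given $\hat\Gamma$, the term of order $j\ge2$ has $L^2$ norm at most $C\eta^{\min(s,4)}y_1^{2j}/(2j)!$, where
$$y_1^2=2e\{|\hat\Gamma-\Gamma|+C\sqrt{J/n}\}/\eta^2\le 2e|\hat\Gamma-\Gamma|/\eta^2+Ck^2 .$$
These norms sum to at most $C\eta^{\min(s,4)}e^{y_1}$. Now (11) gives the second bound.

(b) Divide the estimator by the limit in the statement. If its bias were everywhere below a small enough multiple of $\eta^s$, it would satisfy (9) for large $n$. This contradicts Lemma 3. ∎

**Proof of Theorem 2:** (a) The quantities $\theta$, $\sigma^2$ and $\Omega=S_1S_1^\top$ are polynomials in $S$. So (4) is smooth in $S$ wherever $\sigma^2>0$, and it is affine in $(y,\mathbf z)$. Insert (4) into $\phi$ or $\phi^2$, integrate over $\mathbf z$, and multiply by a smooth cutoff in $S$. This shows that $\mu_\Gamma(y)$ and $E_\Gamma(T^2\mid Y_0=y)$ are $s$-regular, with norms at most $C(1+|y|)^C$.

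The claims about $\mu_{\hat\Gamma}(Y_0)$ follow from (6) and Lemma 1. For the second predictor, apply (2) to $F(\Gamma)=\mu_\Gamma(y)$ and set $y=Y_0$. Take $k=c\log n$, with $c$ small in terms of $\epsilon$. Since $Y_0$ is independent of the other subjects, Theorem 1(a) applies conditionally on $Y_0$. Integrating over $Y_0$ gives the result.

(b) By (3), $E_uT=E_0T+\{c_1+o(1)\}u^{s/2}$. Regard $\hat T$ as an estimator of $E_\Gamma T$. Theorem 1(b), with $k=\log n$ and $C_0>s/4$, gives the bias bound.

Now let $s<2$ and $u=n^{-1/2}$. Let $\Delta^2$ be the maximal excess MSE, and write $\mu_0=\mu_{\Gamma_0}$. We have $|E_u(\hat T-T)|\le\Delta$. By (10), $|E_u\{\hat T-\mu_0(Y_0)\}|\le C\Delta$. The likelihood ratio of subject 0 alone has variance $O(u^2)$, so $E_u\mu_0(Y_0)=E_0T+O(u)$. Together these give
$$|c_1+o(1)|\,u^{s/2}\le C\Delta+O(u).$$
Hence $\Delta^2\ge cn^{-s/2}$. ∎

**Proof of Theorem 3:** (a) For $\Gamma'\in\Theta$, let
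$$F_{\Gamma'}(\Gamma)=\int\{\mu_{\Gamma'}(y)^2-2\mu_{\Gamma'}(y)\mu_\Gamma(y)+E_\Gamma(T^2\mid Y_0=y)\}\,p_\Gamma(y)\,dy,$$
where $p_\Gamma$ is the density of $Y_0$. This density and its derivatives in $S$ have Gaussian decay. So $F_{\Gamma'}$ is $s$-regular, uniformly in $\Gamma'$.

The MSE to be estimated is $EF_{\hat\Gamma}(\Gamma)$. Condition on $\hat\Gamma$ and apply Theorem 1(a) to $F_{\hat\Gamma}$, using the other half of the subjects and $k=c\log n$. This gives the bias bound. By (6) and Lemma 1, $F_{\hat\Gamma}(\Gamma)-M^*(\Gamma)$ has $L^2$ norm $O(n^{-\min(s,2)/2})$, so the variance bound follows as well.

(b) By (3),
$$M(\hat T,\Gamma_u)=E_u(\hat T-T^\circ)^2+2u^{s/2}E_u\{(T^\circ-\hat T)D_u\}+O(u^s).$$
By (4) and dominated convergence, $\mu_{\Gamma_u}(Y_0)\to\mu_0(Y_0^\circ)$ in $L^2$ as $u\to0$. Since the excess MSE is $o(1)$, also $\hat T-\mu_0(Y_0^\circ)\to0$ in $L^2$, uniformly for $u\le(\log n/n)^{1/2}$. On this range,
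$$M(\hat T,\Gamma_u)=E_u(\hat T-T^\circ)^2+\{2c_2+o(1)\}u^{s/2}.\tag{12}$$

Let $\hat M$ be the MSE estimator, and put
$$H=\{\hat M-(\hat T-T^\circ)^2\}/(2c_2).$$
This is a function of the data and $\alpha_0^\circ$, with bounded variance at $u=0$. If the bias of $\hat M$ were everywhere below a small enough multiple of $\delta_n^s$, then $H$ would satisfy (9) with $k=\log n$. This contradicts Lemma 3. ∎

*Remark.* Let $s\ge4$ and $n'=\lfloor n/\log n\rfloor$. Suppose that estimators $\check\Gamma_n\in\Theta$, based on subjects $1,\dots,n$, satisfy
$$E|\check\Gamma_n-\Gamma|^2=O(n^{-1}),\qquad E|\check\Gamma_n-\check\Gamma_{n-n'}|^2=o(n^{-1}).$$
By (6), the MSEs of the empirical best predictors based on $\check\Gamma_n$ and $\check\Gamma_{n-n'}$ differ by $o(n^{-1})$. The proof of (a), applied to the last $n'$ subjects, estimates the second MSE with bias $O(\delta_{n'}^4)=o(n^{-1})$. The same estimator is therefore second order unbiased for the first.

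**Proof of Corollary 2:** We have $M(\hat T,\Gamma)=M^*(\Gamma)+o(\eta)$. The function $M^*$ is 1-regular, by the argument used for $F_{\Gamma'}$.

On the line of Example 3, the derivation of (12) applies to the predictor $\mu_0(Y_0)$ as $u\to0$. By (6), its MSE is $M^*(\Gamma_u)+O(u)$. The likelihood ratio of subject 0 shows that $E_u\{\mu_0(Y_0)-T^\circ\}^2=M^*(\Gamma_0)+O(u)$. Therefore
$$M^*(\Gamma_u)=M^*(\Gamma_0)+\{2c_2+o(1)\}\sqrt u.$$
Both claims follow from Theorem 1 with $F=M^*$. ∎

**Proof of Theorem 4:** Put $\tau=n^{-1/3}=o(\delta_n)$ and $z_a=\Phi^{-1}(1-a/2)$. The process $R$ is independent of the data. By (4), it has the law of $d(t)^\top V\mathbf z$.

(a) For a function $b\ge c$, let $Q_{\Gamma,b}(x)=P_\Gamma(|R|\le xb\text{ on }[0,1])$. Let $\chi$ be the distribution function of $|\mathbf z|$. In polar coordinates,
$$Q_{\Gamma,b}(x)=E\chi(x/\Lambda),\qquad\Lambda=\max_t\frac{|d(t)^\top V\mathbf z|}{b(t)|\mathbf z|}.$$
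The functions $y\chi'(y)$, $y^2\chi'(y)$ and $y^2\chi''(y)$ are bounded. So, for $x$ bounded away from zero, $Q_{\Gamma,b}(x)$ has two bounded derivatives in $x$ and is Lipschitz in $S$. This holds uniformly in $b\ge c$, and also when $b=\sqrt{g_\Gamma}$ varies with $S$.

The Gaussian isoperimetric inequality (Borell, 1975) says that enlarging a set by distance $y$ raises $\Phi^{-1}$ of its measure by at least $y$. Hence
$$Q_{\Gamma,b}(x)\ge1-a\quad\Longrightarrow\quad Q_{\Gamma,b}(x+y)\ge1-a+cy,\qquad0\le y\le1.\tag{13}$$

Both bands have center $\hat A(t)=E_{\hat\Gamma}\{A(t)\mid Y_0\}$. Except with probability $O(n^{-1})$, this is uniformly within $\tau$ of $E_\Gamma\{A(t)\mid Y_0\}$, and $|g_{\hat\Gamma}/g_\Gamma-1|\le\tau$.

*Maximal width.* Write $Q=Q_{\Gamma,\sqrt{g_\Gamma}}$. Then $Q(w_\infty^*)=1-a$ and $z_a\le w_\infty^*\le C_4$. By (13) and the Lipschitz property of $Q$, the quantile $w_\infty^*$ is Lipschitz in $S$. A bounded Lipschitz extension shows that it is 1-regular.

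Theorem 1(a), with $k=c\log n$, gives an estimator $\hat w$ with bias $O(\delta_n)$ and mean square error $O(\tau)$. Truncating it to $[0,C_4+1]$ changes its mean by $O(\tau)$. Take $b=(\hat w+C_5\delta_n)\sqrt{g_{\hat\Gamma}}$, which has the required expected width.

For all real $x$,
$$Q(x)\ge1-a+Q'(w_\infty^*)(x-w_\infty^*)-C(x-w_\infty^*)^2 .$$
For $x\ge z_a/2$ this is Taylor's theorem. For smaller $x$ the right side is negative once $C$ is large. Also $Q'(w^*_\infty)\ge c$ by (13). For large $C_5$, the coverage is therefore at least
$$EQ(\hat w+C_5\delta_n-C\tau)-O(n^{-1})\ge1-a+c(C_5-C)\delta_n-O(\tau)\ge1-a.$$

*Average width.* Every $b$ allowed in the definition of $w_1^*$ satisfies $b\ge z_a\sqrt{g_\Gamma}\ge c$. The matrix square root is Hölder with exponent $1/2$, so
$$|Q_{\Gamma,b}(x)-Q_{\Gamma',b}(x)|\le C|\Gamma-\Gamma'|^{1/2},\qquad x\ge1.$$
With (13), this gives $|w_1^*(\Gamma)-w_1^*(\Gamma')|\le C|\Gamma-\Gamma'|^{1/2}$.

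For measurability, round $\hat\Gamma$ to a finite $n^{-1}$-net of $\Theta$. Choose $\hat b$ with $Q_{\hat\Gamma,\hat b}(1)\ge1-a$ and $\int\hat b\le w_1^*(\hat\Gamma)+n^{-1}$. Take $b=(1+C_5n^{-1/4})\hat b$. Since $E|\hat\Gamma-\Gamma|^{1/2}\le Cn^{-1/4}$, the expected width is as claimed. For large $C_5$, the coverage is at least
$$1-a+cC_5n^{-1/4}-Cn^{-1/4}\ge 1-a.$$

(b) In the notation of Section 3, use the line $A(t)=\xi+\sqrt u\,\zeta(2t-1)$, with $u\le(\log n/n)^{1/2}$. Put
$$v=\mathrm{Var}(\xi\mid Y_0^\circ),\qquad x_0=z_a\sqrt v,\qquad\Psi(x)=2\Phi(x/\sqrt v)-1.$$
Let $\ell$ be the tangent line to $\Psi$ at $x_0$. Then $\ell(x_0)=1-a$, $\ell\ge\Psi$ on $[0,\infty)$, and $\ell(0)>0$.

For nonrandom $b\ge0$, define
$$I_u(b)=E\min_t\{b(t)-\sqrt u\,\zeta(2t-1)\}.$$
We claim that
$$P_u(|R|\le b\text{ on }[0,1])\le\ell\{I_u(b)\}+C\tau,\tag{14}$$
with equality up to $O(\tau)$ when $\|b-x_0\|_\infty\le\sqrt\tau$.

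The weights of the best predictor change by $O(u)$ along the line. Hence, for a constant $c_0$,
$$R(t)=R^\circ+\sqrt u\,\zeta(2t-1-c_0)+O(u|Y_0|),$$
where $R^\circ=\xi-E(\xi\mid Y_0^\circ)\sim N(0,v)$ is independent of $\zeta$. The remainder is below $\tau$ except with probability $O(\tau)$. Since $R^\circ$ has a bounded density, dropping the remainder changes the probability by $O(\tau)$.

Given $\zeta$, the event then confines $R^\circ$ to a possibly empty interval of signed half-length
$$x=\tfrac12\min_t\{b(t)-\sqrt u\zeta(2t-1)\}+\tfrac12\min_t\{b(t)+\sqrt u\zeta(2t-1)\}.$$
Here $Ex=I_u(b)$ and $x\ge-\sqrt u|\zeta|$. The conditional probability is at most $\Psi(x_+)\le\ell(x)_+$. Because $\ell(0)>0$, we have $E\{\ell(x)_+\}=E\ell(x)+O(u)$. This proves (14).

If $\|b-x_0\|_\infty\le\sqrt\tau$, the endpoints of the interval are within $\sqrt\tau+C\sqrt u|\zeta|$ of $\pm x_0$. A first order expansion of $\Phi$ at these points gives the stated equality.

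Now suppose that a band has coverage at least $1-a-\Delta$ and $Ew_j\le w_j^*+\Delta$ on the whole line. By Anderson's (1955) inequality, shifting a symmetric convex set does not increase its centered Gaussian measure. So the conditional coverage given the data is at most the right side of (14).

*Maximal width.* For constant $b$, we have $I_u(b)=b-\sqrt{2u/\pi}$. Also $g_{\Gamma_u}=v+O(u)$. The equality case of (14) gives
$$\sqrt v\,w_\infty^*\le x_0+\sqrt{2u/\pi}+C\tau.$$
Let $H=\min(\max_tb,\ x_1)$, where $\ell(x_1-1)=1$. The conditional coverage is at most $\ell(H-\sqrt{2u/\pi})+C\tau$. Thus the coverage bounds $E_uH$ from below, and the width bounds it from above:
$$|E_uH-x_0-\sqrt{2u/\pi}|\le C(\Delta+\tau).$$
Since $H$ is bounded, Lemma 3 applies to $H\sqrt{\pi/2}$ with $s=1$ and $k=\log n$. It gives $\Delta\ge c\delta_n$.

*Average width.* Put
$$\mathcal E_u(b)=\int b-I_u(b)-\sqrt{u/\pi}.$$
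The point $t=\Phi(\zeta)$ is uniform on $[0,1]$, and $E[\zeta\{2\Phi(\zeta)-1\}]=\pi^{-1/2}$. Bounding the minimum in $I_u$ by the value at this point shows that $\mathcal E_u\ge0$.

For the convex function
$$b^*(t)=x_0+C\tau+2\sqrt u\,\{\pi^{-1/2}-\varphi(\Phi^{-1}(t))\},$$
the minimum is attained at that point. So $\int b^*=x_0+C\tau+\sqrt{u/\pi}$ and $I_u(b^*)=x_0+C\tau$. For large $C$, the equality case of (14) gives $w_1^*\le\int b^*$. Combining this with (14) for the given band, we obtain
$$E_u\mathcal E_u(b)\le C(\Delta+\tau).\tag{15}$$

Next take $t$ uniform on $[3/4,1]$ if $\zeta>0$, and uniform on $[0,1/4]$ otherwise. Its density is at most 2, and $\mathcal E_0(b)=\int b-\min b$. Therefore
$$I_u(b)\le\min b+2\mathcal E_0(b)-\tfrac34\sqrt{2u/\pi}.$$
It follows that every $b$ satisfies
$$\mathcal E_0(b)+\mathcal E_u(b)\ge(\tfrac34\sqrt2-1)\sqrt{u/\pi},$$
and the constant is positive.

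Take $u=n^{-1/2}$. By (10), the laws of the data at $0$ and $u$ satisfy $\int\min(dP_0,dP_u)\ge c$. Hence $E_0\mathcal E_0(b)+E_u\mathcal E_u(b)\ge cn^{-1/4}$, and (15) gives $\Delta\ge cn^{-1/4}$. ∎
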